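\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\mathrm{vol}}

\begin{document}

\title{Hitting-Time Laws of Random Walks on Graphs\\ Are Asymptotically Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The information geometry of discriminative random walks concerns the family of hitting-time laws of a reversible absorbing Markov chain. We determine this family asymptotically. Consider all weighted graphs with commute time at most $\kappa$, at times $(\log\kappa)^2\ll t\ll\kappa$. Up to vanishing total variation, their hitting-time laws are exactly the mixtures of the normal laws $\mathcal N\bigl(t,\,2t^2/\log(\kappa/t)\bigr)$, with even and odd times mixed separately. Unweighted graphs already realise every such mixture. The proof strengthens the Cram\'er--Rao argument behind known variance bounds to a convolution theorem. It follows that the whole family has linear dimension $(\frac{4}{3\pi}+o(1))(\log\kappa)^{3/2}\sqrt{\log(1/\epsilon)}$ at accuracy $\epsilon$. In particular, $\Theta((\log n)^{3/2})$ samples are necessary and sufficient to learn a hitting-time law on an unknown graph with at most $n$ vertices.
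\end{abstract}

\section{Introduction}

A random walk on a weighted graph is often observed only through the time $T$ at which it first reaches a target set. Discriminative Random Walks (DRWs)~\cite{callut} classify nodes using walks absorbed at the labelled vertices of one class. Kimura~\cite{kimura} proposed to study them through the family of laws of $T$ obtained by varying the edge weights. That paper argues that the family is flat and low-dimensional, starting from a rank-one formula for the Fisher matrix. The formula fails in general (Section~\ref{sec:family}), and we do not use it. The underlying question remains: which laws are hitting-time laws, and how many degrees of freedom do they have?

Earlier work gives either exact representations or bounds on one statistic. O'Cinneide~\cite{ocinneide} characterised absorption times of finite chains of unrestricted size. Miclo~\cite{miclo} represented the reversible ones using the full Dirichlet spectrum. Aldous and Shepp~\cite{aldous} bounded the variance below in terms of the number of states, and Pal, Reuveni and Rahav~\cite{pal} did so in terms of entropy production. On $n$-vertex graphs, Norris, Peres and Zhai~\cite{npz} proved $\PP(T=t)\le 4e\log n/t$. Following Chiclana and Peres~\cite{cp}, Chiclana~\cite{chiclana} proved $\mathrm{Var}\,T+\E T\ge(\E T)^2/(1+\log n)$, together with a version for reversible chains. These bounds show that hitting times must fluctuate, but leave the shape of the fluctuation open.

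We show that the unavoidable fluctuation is a Gaussian factor with an explicit variance, and that asymptotically it is the only constraint. No assumption is made on degrees, mixing or concentration.

The starting point is a perturbation of the chain that mimics a change in the speed of the clock. Such perturbations are standard in Cram\'er--Rao proofs of thermodynamic uncertainty relations, see~\cite{vo}, and the quantity estimated in~\cite[Lemma 3.3]{chiclana} is the Fisher information of the one we use. In statistics, the Cram\'er--Rao bound has a distributional refinement, H\'ajek's convolution theorem~\cite{hajek}. We adapt its Bayesian proof~\cite{vdh}, which requires two new estimates. The perturbation must rescale the entire law of $T$, and its observed information must obey the sharp bound on all but a negligible set of paths. We obtain the following results.
\begin{itemize}
\item \emph{Description of the family.} Hitting-time laws and Gaussian mixtures approximate each other in total variation (Theorem~\ref{thm:main}).
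\item \emph{All limit laws.} At the scale of the Gaussian factor, the possible limits are exactly the convolutions with $\mathcal N(0,1)$. Minimal variance forces a local central limit theorem (Corollary~\ref{cor:limits}).
\item \emph{Effective dimension.} We find the dimension of the family, with its leading constant, and the order of its sample complexity (Theorem~\ref{thm:dim}).
\end{itemize}

\paragraph{Paper organization.}
Section~\ref{sec:prelim} defines the family. Section~\ref{sec:law} states the main theorem and the estimates behind it. Section~\ref{sec:geometry} gives the geometric consequences. Section~\ref{sec:example} constructs graphs realising every mixture, and Section~\ref{sec:conclusion} discusses the scope of the results. The remaining proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Let $\mathcal G$ be a finite connected graph with symmetric weights $A_{xy}\ge0$ and degrees $d_x=\sum_yA_{xy}$. The walk has kernel $P_{xy}=A_{xy}/d_x$. Fix a nonempty absorbing set $\mathcal A$, its complement $\mathcal S$, and a seed $q\in\mathcal S$. Put $M=P_{\mathcal{SS}}$ and $Z=(I-M)^{-1}$. The hitting time $T$ of $\mathcal A$ from $q$ has law
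\[
p(t)=e_q^\top M^{t-1}(I-M)\mathbf 1,\qquad t\ge1.
\]
The letters $C,c$ denote positive absolute constants, and ``large'' means larger than an absolute constant. We write $a\ll b$ for $a/b\to0$.

\subsection{The Family of Hitting-Time Laws}\label{sec:family}

We measure the size of the network by
\[
\kappa(\mathcal G)=\vol(\mathcal S)\,Z_{qq}/d_q,\qquad \vol(\mathcal S)=\sum_{x\in\mathcal S}d_x .
\]
The factor $Z_{qq}/d_q$ is the effective resistance between $q$ and $\mathcal A$. Thus $\kappa(\mathcal G)$ is within a factor two of their commute time once $\mathcal A$ is contracted to a point without loops. Reversibility gives $Z_{qx}/d_x=Z_{xq}/d_q\le Z_{qq}/d_q$, so $\E T\le\kappa(\mathcal G)$. A simple unweighted graph on $n$ vertices has $\kappa(\mathcal G)\le n^3$. The log-linear reweighting of~\cite{kimura}, with exponents in $[-K,K]$, multiplies this bound by at most $e^{2K}$.

For $\kappa\ge3$, let $\mathcal H_\kappa$ be the set of laws $p$ arising from all networks with $\kappa(\mathcal G)\le\kappa$. Write
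\[
L=\log\kappa,\qquad I_B=[BL^2,\ \kappa/B],\qquad \sigma(t)=t\sqrt{\frac{2}{\log(\kappa/t)}}\quad(0<t<\kappa).
\]
Let $\varphi_t$ be the density of $\mathcal N(t,\sigma(t)^2)$, and put $\varphi_\nu=\int\varphi_t\,\nu(dt)$ for a positive measure $\nu$.

The walk may be periodic, so we separate the two parities. For $r\in\{1,2\}$, define a step function on $\R$ by $p_r(y)=p(t)/2$ when $t\equiv r\pmod2$ and $t-1\le y<t+1$. The map $p\mapsto(p_1,p_2)$ is a linear isometry from $\ell^1$ into $L^1\oplus L^1$. Integration over the steps is a left inverse of norm one.

The Fisher matrix of one seed need not have rank one. On a triangle $\{q,x,a\}$ with $a$ absorbing, the quantities
\[
p(1)=\frac{A_{qa}}{A_{qa}+A_{qx}},\qquad \frac{p(2)}{1-p(1)}=\frac{A_{xa}}{A_{xa}+A_{qx}}
\]
have independent gradients, so the rank is two. Low dimensionality will instead appear as an approximate property of large networks.

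\section{Hitting-Time Laws as Gaussian Mixtures}\label{sec:law}

This section states the description of $\mathcal H_\kappa$ and the estimates used to prove it.

\subsection{Main Theorem}

\begin{theorem}\label{thm:main}
There is a function $\varepsilon(B)\to0$ as $B\to\infty$ such that the following hold whenever $B$ is large, $\kappa\ge3$ and $I_B\ne\emptyset$.
\begin{itemize}
\item[i)] For every $p\in\mathcal H_\kappa$ there are positive measures $\nu_1,\nu_2$ on $I_{B/8}$, of combined mass at most one, with
\[
\sum_{r=1}^2\int_{I_B}|p_r-\varphi_{\nu_r}|\le C(\log B)^{-1/10}.
\]
\item[ii)] For all positive measures $\nu_1,\nu_2$ on $I_B$ of combined mass one, there is $p\in\mathcal H_\kappa$ with
\[
\sum_{r=1}^2\|p_r-\varphi_{\nu_r}\|_1\le\varepsilon(B).
\]
This law is realised by a simple unweighted graph with at most $\kappa L^2$ edges, and by a weighted tree with at most $L^4$ vertices. Both satisfy $\kappa(\mathcal G)\le\kappa$.
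\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:limits}
Let $\kappa\to\infty$ and $L^2\ll t\ll\kappa$.
\begin{itemize}
\item[i)] A probability law on $\R$ is the weak limit of $(T-t)/\sigma(t)$ for some sequence $p\in\mathcal H_\kappa$ if and only if it equals $\mathcal N(0,1)*\rho$ for some probability law $\rho$.
\item[ii)] If $p\in\mathcal H_\kappa$ and $\E(T-t)^2\le(1+o(1))\sigma(t)^2$, then $\|p_r-\PP(T\equiv r)\varphi_t\|_1\to0$ for $r=1,2$.
\end{itemize}
\end{corollary}

Theorem~\ref{thm:main}(i) is proved in Appendix~\ref{apd:main}, and Corollary~\ref{cor:limits}(ii) is deduced from it in Appendix~\ref{apd:cor}. Section~\ref{sec:example} then proves Theorem~\ref{thm:main}(ii).

\subsection{A Convolution Theorem in Continuous Time}

Consider a continuous-time chain $X$ on a finite set $S$, started at $q$, with a finite set $\partial$ of exits. Its jump rates $k_{xy}$ satisfy $d_xk_{xy}=d_yk_{yx}$ on $S$, for some positive weights $d_x$, and we set $k_{xx}=0$. Let $\zeta$ be the lifetime and $\Gamma_x$ the mean time spent at $x$. Put $g_x=\Gamma_x/d_x$ on $S$ and $g=0$ on $\partial$. For a large number $H$, assume that
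\begin{equation}\label{eq:assume}
\sum_{z\in\partial}k_{xz}\ge1,\qquad g_x\ge e^{-H}g_q\qquad(x\in S).
\end{equation}
Let $U$ be an independent exponential variable of mean $H^{-10}$.

\begin{proposition}\label{prp:conv}
For each exit $z$ there is a mixture $\mu$, of total mass at most one, of normal laws $\mathcal N(t,s^2)$ satisfying $t\ge1/64$ and
\begin{equation}\label{eq:widths}
(1-CH^{-1/10})\,t\sqrt{2/H}\le s\le2tH^{-9/20},
\end{equation}
with the following property. For every Borel $F:\R\to[0,1]$ vanishing on $(-\infty,1/32)$, the number $\Phi=\E[F(U+\zeta);X_\zeta=z]$ satisfies
\[
\Bigl|\Phi-\int F\,d\mu\Bigr|\le CH^{-1/5}\Phi+CH^{-5}.
\]
\end{proposition}

The main error is proportional to $\Phi$. This will allow us to sum over all time scales.

To prove the proposition, put $\eta_0=H^{-2/5}$. For $|\eta|\le\eta_0$, let $\PP_\eta$ be the law of the chain with rates
\[
k_{xy}(1+\eta b_{xy}),\qquad b_{xy}=\frac{g_x-g_y}{g_x+g_y}.
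\]
Slowing this chain by the factor $1+\eta$ gives the \emph{rescaled chain}, with lifetime $(1+\eta)\zeta$. Its rates are $a_{xy}/\Gamma_x$, where
\begin{equation}\label{eq:flows}
a_{xy}=\Gamma_xk_{xy}-\frac{\eta}{1+\eta}\,w_{xy},\qquad w_{xy}=d_xk_{xy}\frac{2g_xg_y}{g_x+g_y}\le3a_{xy}.
\end{equation}
The array $w$ is symmetric on $S$ and vanishes at exits. Hence the balance equations
\begin{equation}\label{eq:balance}
\mathbf 1_{y=q}+\sum_{x\in S}a_{xy}=a_y:=\sum_{v\in S\cup\partial}a_{yv}\qquad(y\in S),
\end{equation}
which hold at $\eta=0$, hold for every $\eta$. These equations determine the mean occupation times. The rescaled chain therefore has the original occupation times $\Gamma_x$ and the original exit rates, and $a_{xy}$ is its mean number of jumps from $x$ to $y$. We write $a_{x\partial}=\sum_{z\in\partial}a_{xz}$, so that $\sum_xa_{x\partial}=1$.

The first lemma says that the whole law of the lifetime is also nearly preserved.

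\begin{lemma}\label{lem:equiv}
For Borel $F:\R\to[0,1]$, put $\Phi(\eta)=\E_\eta[F(U+(1+\eta)\zeta);X_\zeta=z]$. Then, for $|\eta|\le\eta_0$,
\[
|\Phi(\eta)-\Phi(0)|\le CH^{-1/5}\Phi(0)+CH^{-5}.
\]
\end{lemma}

Let $V$ be the sum of $b_{xy}^2$ over all jumps of the path. Let $\xi$ be the sum of $b_{xy}$ over these jumps minus $\int_0^\zeta\sum_yk_{X_sy}b_{X_sy}\,ds$. The likelihood ratio of the path satisfies
\begin{equation}\label{eq:likelihood}
\log\frac{d\PP_\eta}{d\PP_0}=\eta\xi-\tfrac12\eta^2V+O(|\eta|^3V).
\end{equation}
Thus $V$ is the observed Fisher information at $\eta=0$. The second lemma bounds it with the sharp constant.

\begin{lemma}\label{lem:info}
For $|\eta|\le\eta_0$, we have $\PP_\eta(V>H/2+H^{9/10})\le e^{-\sqrt H}$.
\end{lemma}

Now let $\eta$ be random. Lemma~\ref{lem:equiv} shows that $U+(1+\eta)\zeta$ has nearly the original law. Given the path, $\eta$ is nearly Gaussian by~\eqref{eq:likelihood}, with variance at least about $2/H$ by Lemma~\ref{lem:info}. This posterior uncertainty is the Gaussian factor. Appendix~\ref{apd:conv} gives the details.

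\subsection{Passing to Discrete Time}

We transfer Proposition~\ref{prp:conv} to the walk by a small random change of time. The next bound ensures that this change has little effect in total variation.

\begin{lemma}\label{lem:bv}
For $p\in\mathcal H_\kappa$ and $\tau>0$, the variation of the function $p_r$ on $[\tau,\infty)$ is at most $C(1+\log^+(\kappa/\tau))/\tau$.
\end{lemma}

Passing to continuous time moves $T\approx\tau$ by about $\sqrt\tau$. This is below the resolution $\tau/L$ of Lemma~\ref{lem:bv} when $\tau\gg L^2$, which explains the lower end of $I_B$.

\section{Geometric Structure of the Family}\label{sec:geometry}

We next introduce a coordinate in which all the Gaussians have unit variance, and use it to count dimensions.

\subsection{Coordinate Chart}

Define
\[
W(t)=\frac{\sqrt2}{3}\bigl(\log(\kappa/t)\bigr)^{3/2},\qquad\text{so that}\qquad W'(t)=-1/\sigma(t).
\]
As $\kappa/t\to\infty$, we have $\sigma(t+u\sigma(t))/\sigma(t)\to1$ locally uniformly in $u$. By Scheff\'e's lemma, the push-forward of $\varphi_t$ restricted to $(0,\kappa)$ satisfies
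\begin{equation}\label{eq:chart}
\|W_*\varphi_t-\mathcal N(W(t),1)\|_1\to0 .
\end{equation}
Also $\|\partial_t\varphi_t\|_1\le C/\sigma(t)$ on $I_B$, so there
\begin{equation}\label{eq:lip}
\|\varphi_t-\varphi_{t'}\|_1\le C|W(t)-W(t')|.
\end{equation}
For $B=L$, the interval $W(I_B)$ has length $(1+o(1))\frac{\sqrt2}{3}L^{3/2}$. On this interval, Theorem~\ref{thm:main} says that $W(T)$ is asymptotically an arbitrary random variable plus independent standard Gaussian noise.

\subsection{Effective Dimension}

Let $\dim_\epsilon(\kappa)$ be the least dimension of a linear subspace of $\ell^1$ that comes within distance $\epsilon$ of every $p\in\mathcal H_\kappa$. The next theorem concerns entire laws, with no restriction on the range of times.

\begin{theorem}\label{thm:dim}
\begin{itemize}
\item[i)] As $\kappa\to\infty$ and then $\epsilon\to0$,
\[
\dim_\epsilon(\kappa)=\Bigl(\frac4{3\pi}+o(1)\Bigr)(\log\kappa)^{3/2}\sqrt{\log(1/\epsilon)}.
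\]
\item[ii)] The number of independent samples of $T$ needed to estimate every $p\in\mathcal H_\kappa$ with expected $\ell^1$ error at most $1/4$ is $\Theta((\log\kappa)^{3/2})$.
\end{itemize}
For simple unweighted graphs with at most $n$ vertices, both statements hold up to constant factors with $n$ in place of $\kappa$.
\end{theorem}

\paragraph{Interpretation.}
\begin{itemize}
\item \emph{Flatness.} On $I_B$ the family is asymptotically convex, that is, flat in the mixture sense. The coordinate $W$ is asymptotically the Fisher arclength along the generating curve $t\mapsto\varphi_t$.
\item \emph{Low dimension.} A graph may have order $n^2$ adjustable weights. If their ratios are polynomially bounded, then $O((\log n)^{3/2})$ linear coordinates describe the law from a seed to any fixed accuracy. The same basis serves every graph.
\end{itemize}

\section{Illustrative Example: Realising Every Mixture}\label{sec:example}

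This section proves Theorem~\ref{thm:main}(ii). We build one graph for each Gaussian and then join these graphs at a seed. Geometrically graded graphs were used to obtain the optimal order of the variance in~\cite[Claim 2.2]{npz}. A slowly varying grading gives the optimal constant. All limits here are as $B\to\infty$, uniformly over $\kappa$ and $t\in I_B$.

\paragraph{Construction of one branch.}
Fix $t\in I_B$, and put
\[
H=\log(\kappa/t),\qquad \beta=H^{-1/4},\qquad N=\lfloor(H-6\log H)/\beta\rfloor .
\]
Take hubs $0,\dots,N$, start the walk at hub $0$, and make hub $N$ absorbing. Join hub $i$ to hub $i+1$ by $c_i$ disjoint paths of length two, where $c_i$ is $H^5e^{\beta i}$ rounded up to an even integer. Attach leaves to each hub $i<N$ until its degree is $d_i=\lceil\Lambda H^5e^{\beta i}\rceil$. The number $\Lambda$ is chosen below.

At even times the walk is a birth-and-death chain on the hubs, with conductances $c_i/2$ and vertex weights $d_i$. If $T'$ is its absorption time, then $T=2T'$. To obtain $T=2T'-1$ instead, replace the last bundle of paths and hub $N$ by $c_{N-1}$ leaves, half of them absorbing.

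\paragraph{Law of one branch.}
Put $g_i=\sum_{l=i}^{N-1}2/c_l$. The mean number of visits to hub $j$ from hub $i$ is $d_jg_{i\vee j}$. Hence $\E T'(T'+1)=2\sum_{i,j}d_id_jg_ig_{i\vee j}$, and
\[
\E T'=\sum_id_ig_i,\qquad \mathrm{Var}\,T'+\E T'=\sum_{i,j}d_id_jg_{i\vee j}^2 .
\]
Rounding changes each term by a factor $1+O(H^{-5})$. Without rounding,
\[
d_ig_i=m\bigl(1-e^{-\beta(N-i)}\bigr),\qquad m=\frac{2\Lambda}{1-e^{-\beta}} .
\]
Choose $\Lambda$ so that these unrounded terms sum to $t/2$. Then $mN\sim t/2$ and $\Lambda\sim t/(4H^{3/2})\to\infty$, so the prescribed degrees are feasible. We obtain $\E T=t+o(\sigma(t))$ and
\[
\mathrm{Var}\,T\le(4+o(1))\,m^2\sum_{i,j}e^{-\beta|i-j|}\le(1+o(1))\frac{2t^2}{\beta N}=(1+o(1))\sigma(t)^2 .
\]
The resistance of the branch is $g_0\le H^{-4}$. Its volume is at most
\[
3\sum_id_i\le C\Lambda H^5e^{\beta N}/\beta\le C\kappa/H^2 .
\]
Its law therefore lies in $\mathcal H_\kappa$, and Corollary~\ref{cor:limits}(ii) gives $\|p_r-\varphi_t\|_1\to0$ for the chosen parity $r$.

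\paragraph{Mixing the branches.}
Take $n_0$ branches, and join a new seed $q$ to hub $0$ of each by one edge. The resistance is at most $2/n_0$ and the volume is at most $n_0\kappa/2$. Thus $\kappa(\mathcal G)\le\kappa$, and there are at most $n_0\kappa$ edges.

The first step selects a uniform branch. The walk can then be coupled with the walk on that branch until it returns to $q$. A return has probability at most $d_0g_0/(d_0+1)\le H^{-4}$, with $H$ the parameter of the selected branch. Up to this error, $T-1$ has the average of the branch laws. The extra step reverses the parity, which we allow for when choosing the branches. It has a negligible effect on $\varphi_t$, since $\sigma(t)\to\infty$.

Given $\nu_1,\nu_2$, divide $I_B$ into $O(L^{7/4})$ intervals of $W$-length at most $L^{-1/4}$. Move the mass in each interval to one point. Then round the masses to multiples of $1/n_0$, where $n_0=\lfloor L^2\rfloor$, keeping their sum equal to one. By~\eqref{eq:lip}, these changes cost $O(L^{-1/4})$. Using one branch for each unit of mass $1/n_0$ gives the required unweighted graph.

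Finally, merge the midpoints within each bundle, the ordinary leaves at each hub, and the absorbing leaves at each hub, adding the edge weights. This preserves $p$ and $\kappa(\mathcal G)$. It leaves a tree with $O(L^2\cdot L^{5/4})\le L^4$ vertices. \qed

\paragraph{Takeaway.}
The construction requires only two moments of each branch. Part (i) of Theorem~\ref{thm:main} supplies the local limit theorem needed for part (ii).

\section{Conclusion and Discussion}\label{sec:conclusion}

On the range $(\log\kappa)^2\ll t\ll\kappa$, reversibility and a bound on the commute time impose a single asymptotic constraint on a hitting-time law. The law must contain Gaussian noise of relative variance $2/\log(\kappa/t)$. This identifies the family that~\cite{kimura} proposed to study, and gives precise senses in which it is flat and low-dimensional.

\paragraph{Limitations and scope.}
The rate in Theorem~\ref{thm:main}(i) is slow and has not been optimised. Some lower cutoff on $t$ is necessary, since short hitting times can have bounded variance and diverging mean~\cite[Proposition 1.4]{chiclana}. We do not know whether $(\log\kappa)^2$ can be replaced by $\log\kappa$. The converse allows the graph to vary, and a fixed graph with a few edge features generally covers only part of the family. The results concern one seed at a time. They do not address DRW betweenness or directed graphs.

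\appendix
\section{Technical Details}

\subsection{Proof for Lemma~\ref{lem:equiv}}

Fix $\eta$ and start the rescaled chain at time $U$, so that it exits at time $Y=U+(1+\eta)\zeta$. Let $\Gamma_xf_t(x)$ be the probability that it is at $x$ at time $t$. This is positive for $t>0$. Put
\[
\beta_t(x,y)=\frac{f_t(x)-f_t(y)}{f_t(x)+f_t(y)} .
\]
Let $R_t$ be the sum of $\beta_s(x,y)^2$ over the jumps $x\to y$ within $S$ made at times $s\le t$, and let $R=R_\infty$.

\emph{Step 1: a bound on $R$.} Let $\rho\le H^{10}$ be the density of $U$. The forward equation is
\[
\Gamma_y\partial_tf_t(y)=\sum_{x\in S}a_{xy}f_t(x)+\mathbf 1_{y=q}\rho(t)-a_yf_t(y).
\]
Divide by $2\sqrt{f_t(y)}$ and use~\eqref{eq:balance} to obtain
\begin{align*}
\Gamma_y\partial_t\sqrt{f_t(y)}
&=\sum_{x\in S}a_{xy}\frac{f_t(x)+f_t(y)}{2\sqrt{f_t(y)}}+\mathbf 1_{y=q}\frac{\rho(t)+f_t(y)}{2\sqrt{f_t(y)}}-a_y\sqrt{f_t(y)}\\
&\ge\sum_{x\in S}a_{xy}e^{\beta_t(x,y)^2/2}\sqrt{f_t(x)}+\mathbf 1_{y=q}H^{-5}\rho(t)-a_y\sqrt{f_t(y)}.
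\end{align*}
Here the ratio of the arithmetic and geometric means of $f_t(x),f_t(y)$ is $(1-\beta_t^2)^{-1/2}\ge e^{\beta_t^2/2}$. We also used $\sqrt\rho\ge H^{-5}\rho$.

The function $\psi_t(y)=H^{-5}\Gamma_y^{-1}\E[e^{R_t/2};\text{ at $y$ at time $t$}]$ satisfies the same linear system with equality. Both functions vanish at $t=0$. The coefficients are bounded, and the off-diagonal ones are nonnegative. Comparison therefore gives $\psi_t\le\sqrt{f_t}$.

The density of $Y$ is $h(t)=\sum_ya_{y\partial}f_t(y)$. By Jensen's inequality and then Cauchy--Schwarz,
\[
\E e^{R/2}=H^5\int_0^\infty\sum_ya_{y\partial}\psi_t(y)\,dt\le H^5\int_0^\infty\sqrt{h(t)}\,dt\le H^5\bigl(\E(1+Y)^2\bigr)^{1/2}.
\]
All total exit rates are at least one, so the right side is at most $CH^5$. Consequently $\|R^{1/2}\|_{L^{50}}\le C\sqrt{\log H}$.

\emph{Step 2: the derivative.} Let $F_t(x)$ be the conditional expectation of $F(Y)\mathbf 1\{\text{exit at }z\}$ given that the chain is at $x$ at time $t$. Duhamel's formula and~\eqref{eq:flows} give
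\begin{align*}
-(1+\eta)^2\Phi'(\eta)&=\int_0^\infty\sum_{x,y\in S}w_{xy}f_t(x)\bigl(F_t(y)-F_t(x)\bigr)\,dt\\
&=\int_0^\infty\sum_{x,y\in S}w_{xy}f_t(x)\beta_t(x,y)\bigl(F_t(y)-F_t(x)\bigr)\,dt.
\end{align*}
For the second equality, pair $(x,y)$ with $(y,x)$. In both lines the pair contributes $w_{xy}(f_t(x)-f_t(y))(F_t(y)-F_t(x))$.

Let $\mathsf M$ be the Doob martingale of $F(Y)\mathbf 1\{\text{exit at }z\}$, and let $[\mathsf M]$ be its total quadratic variation. A jump $x\to y$ at time $t$ changes $\mathsf M$ by $F_t(y)-F_t(x)$, and such jumps have mean intensity $a_{xy}f_t(x)$. Since $w\le3a$, Cauchy--Schwarz along the path gives
\[
|\Phi'(\eta)|\le C\,\E\bigl[R^{1/2}[\mathsf M]^{1/2}\bigr]\le C\sqrt{\log H}\;\Phi(\eta)^{49/50}.
\]
The last step uses H\"older's inequality, the Burkholder--Davis--Gundy and Doob inequalities in $L^{50/49}$, and $0\le F\le1$. Treating the cases $\Phi\ge H^{-6}$ and $\Phi<H^{-6}$ separately, we get $|\Phi'|\le H^{1/5}\Phi+H^{-5}$ for large $H$. Gr\"onwall's inequality on $|\eta|\le H^{-2/5}$ finishes the proof. \qed

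\subsection{Proof for Lemma~\ref{lem:info}}

Put $\vartheta=1-2\eta_0$ and $\alpha=2\eta_0(1-4\eta_0)$. Give each jump within $S$ the weight
\[
\omega_{xy}=e^{\alpha b_{xy}^2}(g_y/g_x)^{\eta_0}.
\]
We claim that
\begin{equation}\label{eq:pair}
a_{xy}\omega_{xy}+a_{yx}\omega_{yx}\le a_{xy}+a_{yx}.
\end{equation}
By symmetry, write $g_x/g_y=e^{2u}$ with $u\ge0$, so that $b=b_{xy}=\tanh u$. The pair $(a_{xy},a_{yx})$ is proportional to $(e^u(1+\eta b),e^{-u}(1-\eta b))$. The ratio of the two sides of~\eqref{eq:pair} is therefore
\[
e^{\alpha b^2}\cdot\frac{\cosh\vartheta u}{\cosh u}\cdot\frac{1+\eta b\tanh\vartheta u}{1+\eta b^2}.
\]
Concavity gives $\vartheta b\le\tanh\vartheta u\le b$. The logarithm of the second factor is at most $-(1-\vartheta)u\tanh\vartheta u\le-(1-\vartheta)\vartheta b^2$. That of the third is at most $2\eta_0(1-\vartheta)b^2$. These two bounds sum to $-\alpha b^2$, which proves~\eqref{eq:pair}.

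Fix $n$. Let $\psi_x$ be the expected product of the weights for the chain started at $x$, restricted to paths with at most $n$ jumps. It is finite and increases with $n$, so
\[
a_x\psi_x\le\sum_{y\in S}a_{xy}\omega_{xy}\psi_y+a_{x\partial}.
\]
Multiply by $\psi_x$ and sum. By~\eqref{eq:pair} and~\eqref{eq:balance},
\[
\sum_xa_x\psi_x^2\le\sum_{x,y\in S}a_{xy}\frac{\psi_x^2+\psi_y^2}2+\sum_xa_{x\partial}\frac{\psi_x^2+1}2=\sum_xa_x\psi_x^2+\frac{1-\psi_q^2}{2}.
\]
Thus $\psi_q\le1$. Letting $n\to\infty$ gives $\E_\eta\prod\omega\le1$.

The ratios of $g$ telescope, and the final jump contributes $1$ to $V$. By~\eqref{eq:assume}, we conclude that $\E_\eta e^{\alpha(V-1)}\le e^{\eta_0H}$. For large $H$,
\[
\alpha(H/2+H^{9/10}-1)-\eta_0H\ge\eta_0H^{9/10}=\sqrt H,
\]
and Markov's inequality applies. \qed

\subsection{Proof for Proposition~\ref{prp:conv}}\label{apd:conv}

Draw $\eta$ from $\mathcal N(0,H^{-9/10})$ conditioned on $|\eta|\le\eta_0$, and then draw a path from $\PP_\eta$. Put $Y=U+(1+\eta)\zeta$. By Lemma~\ref{lem:equiv}, it suffices to prove the estimate with $\Phi$ replaced by $\E[F(Y);X_\zeta=z]$ under this joint law.

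Write $V_+=V+H^{9/10}$ and $\hat\eta=\xi/V_+$. Suppose that $V\le H$. By~\eqref{eq:likelihood}, the posterior density of $\eta$ is then proportional to
\begin{equation}\label{eq:posterior}
\mathbf 1_{|\eta|\le\eta_0}\exp\bigl(-\tfrac12V_+(\eta-\hat\eta)^2+O(H^{-1/5})\bigr).
\end{equation}

If also $\hat\eta>\eta_0/2$, the Gaussian factor in~\eqref{eq:posterior} increases on $[-\eta_0/4,\eta_0/2]$. The posterior probability of $|\eta|>\eta_0/4$ is then at least $1/4$. The same holds if $\hat\eta<-\eta_0/2$. Hence
\[
\PP(V\le H,\ |\hat\eta|>\eta_0/2)\le4\,\PP(|\eta|>\eta_0/4)\le Ce^{-cH^{1/10}}.
\]
Together with Lemma~\ref{lem:info}, this shows that the event
\[
E=\{V\le H/2+H^{9/10},\ |\hat\eta|\le\eta_0/2,\ U\le1/H\}
\]
fails with probability at most $Ce^{-cH^{1/10}}$.

On $E$, the law $\mathcal N(\hat\eta,1/V_+)$ has mass at most $Ce^{-cH^{1/10}}$ outside $[-\eta_0,\eta_0]$. Inside this interval, its density equals the posterior density up to a factor $1+O(H^{-1/5})$. Set
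\[
t=U+(1+\hat\eta)\zeta,\qquad s=\zeta/\sqrt{V_+},\qquad \mu=\E\bigl[\mathcal N(t,s^2);\,E,\ X_\zeta=z\bigr].
\]
Conditioning on the path and on $U$ gives the required estimate for $\mu$.

It remains to check the components. On $E$ we have $\zeta\le2t$, so $s\le2tH^{-9/20}$. Components with $t<1/64$ therefore put mass at most $e^{-cH^{9/10}}$ on $[1/32,\infty)$, and we delete them. For the others, $\zeta\ge(1-C\eta_0)t$ and $V_+\le H/2+2H^{9/10}$. This gives the lower bound in~\eqref{eq:widths}. \qed

\subsection{Proof for Lemma~\ref{lem:bv}}

Let $u_j=p(2j+r)$, $Q=M^2$ and $\pi_r(x)=\PP_x(T\equiv r)$. Then $u_j=e_q^\top Q^j(I-Q)\pi_r$. Take an eigenbasis $v_i$ of $Q$, orthonormal in $\ell^2(d)$, with eigenvalues $\lambda_i\in[0,1)$. We have
\[
u_j=\sum_ic_i\lambda_i^j,\qquad c_i=v_i(q)\langle v_i,\pi_r\rangle(1-\lambda_i).
\]
The sequence $\sum_iv_i(q)^2\lambda_i^j=(Q^j)_{qq}/d_q$ is nonincreasing, with sum at most $Z_{qq}/d_q$. Also $\|\pi_r\|^2\le\vol(\mathcal S)$. For an integer $J\ge1$, Cauchy--Schwarz gives
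\begin{equation}\label{eq:spectral}
\sum_{j\ge J}\sum_i|c_i|\lambda_i^j=\sum_i|v_i(q)\langle v_i,\pi_r\rangle|\lambda_i^J\le\sqrt{\kappa/J}.
\end{equation}

Put $k=\lceil1+\log^+(\kappa/J)\rceil$. We claim that $\sum_{j\ge2J}|u_{j+1}-u_j|\le18k/J$. This is trivial if $J<k$. Otherwise let $h=\lfloor J/k\rfloor$, and define $(Du)_j=(u_{j-h}-u_{j+h})/2$. For $\lambda>0$, the operator $D$ multiplies $\lambda^j$ by $y=(\lambda^{-h}-\lambda^h)/2$.

We use the arcsine-series device of~\cite{bc}. The Taylor coefficients of $\operatorname{arsinh}$ have absolute sum $\pi/2$. Hence, for $0\le y\le1$,
\[
\lambda-1=e^{-\operatorname{arsinh}(y)/h}-1=\sum_{n\ge1}\gamma_ny^n,\qquad\sum_n|\gamma_n|\le e^{\pi/(2h)}-1\le\frac4h.
\]
For $y>1$ we instead use $1-\lambda\le y/h$. In both cases,
\[
\Bigl|\lambda-1-\sum_{n\le k}\gamma_ny^n\Bigr|\le\frac5hy^k\le\frac5h2^{-k}\lambda^{-J}.
\]
For $n\le k$ and $j\ge2J$, the term $(D^nu)_j$ involves only indices at least $J$. Thus zero eigenvalues do not contribute, and $\sum_{j\ge2J}|(D^nu)_j|\le1$. By~\eqref{eq:spectral},
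\[
\sum_{j\ge2J}|u_{j+1}-u_j|\le\frac4h+\frac5h2^{-k}\sqrt{\kappa/J}\le\frac9h\le\frac{18k}J .
\]
Take $J=\lfloor\tau/8\rfloor$ if $\tau\ge8$. For smaller $\tau$ the lemma is trivial. \qed

\subsection{Proof for Theorem~\ref{thm:main}(i)}\label{apd:main}

Fix $r$ and a power of two $\tau\in I_{B/2}$. Put
\[
H=\log(\kappa/\tau),\qquad\delta=\tau^{-1/2}+H^{-10},
\]
\[
m_\tau=\int_{\tau/32}^{32\tau}p_r,\qquad e_\tau=H^{-1/10}m_\tau+\sqrt{H\delta}.
\]

\emph{Step 1: continuous time.} Perform two steps of the walk at each ring of a Poisson clock of rate $1/2$. Record absorption at the first or second of these steps as exit $1$ or $2$. The resulting chain is reversible with respect to $d$. Its lifetime $T^c$ is a sum of $\lceil T/2\rceil$ exponentials of mean $2$, so $\E[(T^c-T)^2\mid T]\le5T$.

Let $F:\R\to[0,1]$ be Lipschitz and supported in $[\tau/32,32\tau]$. Then
\begin{equation}\label{eq:poisson}
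\Bigl|\E[F(T^c);T\equiv r]-\int Fp_r\Bigr|\le C\sqrt\tau\,\mathrm{Lip}(F).
\end{equation}
On $T\le64\tau$ this follows from the Lipschitz bound. On $T>64\tau$, use $\PP(T^c\le32\tau\mid T)\le C/\tau$ and $\sup F\le32\tau\,\mathrm{Lip}(F)$.

\emph{Step 2: enforcing~\eqref{eq:assume}.} Add a third exit, entered at rate $1/\tau$ from every state. Let $\zeta$ be the new lifetime, and put $\tilde F(y)=e^{y/\tau}F(y)$. Then
\[
\E[\tilde F(\zeta);\text{exit }r]=\E[F(T^c);T\equiv r],\qquad \tilde F\le e^{32},\qquad\mathrm{Lip}(\tilde F)\le C\,\mathrm{Lip}(F).
\]
Let $d_xg_x$ be the mean occupation times of this chain, so that $g_q\le2Z_{qq}/d_q$. Put
\[
H'=H+10\log H,\qquad S=\{x\in\mathcal S:g_x\ge e^{-H'}g_q\}.
\]
The mean time spent outside $S$ is at most $2\kappa e^{-H'}=2\tau H^{-10}$.

Deleting this time gives a Markov chain on $S$ with the same exit and the same occupation times on $S$. It is reversible with respect to $d$, by reversal of the excursions through $\mathcal S\setminus S$. In time units of $\tau$, it satisfies~\eqref{eq:assume} with $H'$ in place of $H$.

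Apply Proposition~\ref{prp:conv} to exit $r$ and the test function $e^{-32}\tilde F$, and return to the original units. We obtain a mixture $\mu$, independent of $F$, whose components satisfy $t\ge\tau/64$ and~\eqref{eq:widths}. Let $\tilde\mu$ be $e^{y/\tau}$ times the density of $\mu$. The deleted time and the added time $\tau U$ both have mean $O(\tau H^{-10})$. With~\eqref{eq:poisson}, this gives
\begin{equation}\label{eq:weak}
\Bigl|\int F(p_r-\tilde\mu)\Bigr|\le CH^{-1/5}m_\tau+CH^{-5}+C\tau\delta\,\mathrm{Lip}(F).
\end{equation}

\emph{Step 3: total variation.} Let $F_0$ be the indicator of a Borel subset of $[\tau/8,8\tau]$. Let $F$ be its average over shifts in $[-\ell,\ell]$, where $\ell=\tau\sqrt{\delta/H}$. Then $\mathrm{Lip}(F)\le1/\ell$.

On $[\tau/16,16\tau]$, both $p_r$ and $\tilde\mu$ have variation at most $CH/\tau$. For $p_r$ this is Lemma~\ref{lem:bv}. For $\tilde\mu$ it holds because every component has $s\ge c\tau/\sqrt H$. Replacing $F_0$ by $F$ therefore costs at most $C\ell H/\tau=C\sqrt{H\delta}$. By~\eqref{eq:weak},
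\begin{equation}\label{eq:local}
\int_{\tau/8}^{8\tau}|p_r-\tilde\mu|\le Ce_\tau .
\end{equation}

\emph{Step 4: adjusting the components.} Let $\chi_\tau$ be the piecewise linear hat function supported on $[\tau/2,2\tau]$ with $\chi_\tau(\tau)=1$. Components of $\mu$ with $t\notin[\tau/4,4\tau]$ contribute at most $Ce^{-cH^{9/10}}\le Ce_\tau$ to $\int\chi_\tau\tilde\mu$. By~\eqref{eq:local}, the other components have total weight at most
\[
2\mu([\tau/8,8\tau])\le C(m_\tau+e_\tau).
\]
We may thus change each of them by $CH^{-1/10}$ in $L^1$, at a total cost of $Ce_\tau$.

First replace the factor $\chi_\tau(y)e^{y/\tau}$ by its value at $y=t$. This costs $Cs/\tau\le CH^{-9/20}$, and leaves only components with $t\in[\tau/2,2\tau]$. These satisfy $s\ge(1-CH^{-1/10})\sigma(t)$.

If $s\le\sigma(t)$, replace the component by $\varphi_t$. Otherwise write it as the average of $\mathcal N(t',\sigma(t)^2)$ over $t'\sim\mathcal N(t,s^2-\sigma(t)^2)$. Discard the event $|t'-t|>t/2$ and replace $\sigma(t)$ by $\sigma(t')$, at cost $C\,\E|t'-t|/t\le CH^{-9/20}$. We obtain a positive measure $\nu_{\tau,r}$ on $[\tau/4,4\tau]$ with
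\[
\|\chi_\tau p_r-\varphi_{\nu_{\tau,r}}\|_1\le Ce_\tau .
\]

\emph{Step 5: summing the scales.} The functions $\chi_\tau$ sum to one on $I_B$ and to at most one elsewhere. We have $\sum_\tau m_\tau\le C$, and the values of $H$ form an arithmetic progression in $[\log(B/2),L]$. Therefore
\[
\sum_\tau e_\tau\le C(\log B)^{-1/10}+\sum_\tau\bigl(L^{1/2}\tau^{-1/4}+H^{-9/2}\bigr)\le C(\log B)^{-1/10}.
\]
Take $\nu_r=\sum_\tau\nu_{\tau,r}$. The combined mass is at most $1+C(\log B)^{-1/10}$, and we rescale if it exceeds one. \qed

\subsection{Proof for Corollary~\ref{cor:limits}}\label{apd:cor}

Let $B\to\infty$ slowly enough that $[t/2,2t]\subset I_B$. Suppose that $(T-t)/\sigma(t)$ is tight. Then $I_B$ carries probability $1-o(1)$. The measures in Theorem~\ref{thm:main}(i) therefore have combined mass $1-o(1)$, and $\sum_r\|p_r-\varphi_{\nu_r}\|_1\to0$.

Draw $t'$ from $\nu_1+\nu_2$, normalised, and let $G$ be an independent standard normal variable. Then $(t'+\sigma(t')G-t)/\sigma(t)$ is tight and has the same limit laws as $(T-t)/\sigma(t)$. On $I_{B/8}$, the ratio $\sigma(t')/t'$ tends to zero uniformly. Hence $t'/t\to1$ and $\sigma(t')/\sigma(t)\to1$ in probability. It follows that $(t'-t)/\sigma(t)$ is tight. Every limit law is thus $\mathcal N(0,1)*\rho$, where $\rho$ is a subsequential limit law of $(t'-t)/\sigma(t)$.

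Under the hypothesis of (ii), every limit law has second moment at most one by Fatou's lemma. This forces $\rho=\delta_0$. Hence $\|\varphi_{t'}-\varphi_t\|_1\to0$ in probability, which proves (ii).

For the converse in (i), apply Theorem~\ref{thm:main}(ii) with $\nu_2=0$. Take $\nu_1$ to be the law of $t+\sigma(t)X$, with $X\sim\rho$, conditioned to lie in $[t/2,2t]$. \qed

\subsection{Proof for Theorem~\ref{thm:dim}}

\emph{Translates of a Gaussian.} Let $\phi$ be the standard normal density and $\Omega=\sqrt{2\log(1/\epsilon)}$. Fix $a>1$. We claim the following for small $\epsilon$.
\begin{itemize}
\item[(a)] The translates $\phi(\cdot-y)$, $0\le y\le\ell$, lie within $\epsilon/2$ of a subspace of $L^1$ of dimension $a^3\Omega\ell/\pi+O_{a,\epsilon}(1)$.
\item[(b)] For $h=a^2\pi/\Omega$, all finite sums satisfy $\|\sum_ic_i\phi(\cdot-ih)\|_1\ge4\epsilon\sum_i|c_i|$.
\end{itemize}
Both use the Fourier bound $(1+x^2)|u(x)|\le\|\hat u\|_1+\|\hat u''\|_1$.

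For (a), multiply $\hat\phi$ by a smooth cutoff equal to one on $[-a\Omega,a\Omega]$ and supported in $[-a^2\Omega,a^2\Omega]$. The resulting Schwartz function $\phi_0$ satisfies $\|\phi-\phi_0\|_1\le C_a\Omega^2\epsilon^{a^2}\le\epsilon/4$. The sampling theorem with step $h_0=\pi/(a^3\Omega)$ gives
\[
\phi_0(x-y)=\sum_i\phi_0(ih_0-y)\,\psi_0(x-ih_0)
\]
for a fixed Schwartz function $\psi_0$. Dropping the terms with $|ih_0-y|>C_{a,\epsilon}$ costs at most $\epsilon/4$.

For (b), take a smooth even function $\chi$, supported in $[-a\pi,a\pi]$, whose translates by $2\pi\mathbb Z$ sum to one. Define $\hat\psi(\omega)=he^{\omega^2/2}\chi(h\omega)$. Parseval's identity gives $\int\psi(x-ih)\phi(x-jh)\,dx=\mathbf 1_{i=j}$. Since $\hat\psi$ is supported in $[-\Omega/a,\Omega/a]$,
\[
\sup_x\sum_i|\psi(x-ih)|\le C_a\Omega^3\epsilon^{-1/a^2}\le\frac1{4\epsilon}.
\]
Integrating against $\sum_i\operatorname{sign}(c_i)\psi(\cdot-ih)$ proves (b).

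\emph{Upper bound in (i).} Take $B=L$. By Theorem~\ref{thm:main}(i), \eqref{eq:chart} and (a), the restrictions of $(p_1,p_2)$ to $I_B$ lie within $\epsilon/2+o(1)$ of a fixed subspace of dimension
\[
(1+o(1))\,2\cdot\frac{a^3\Omega}{\pi}\cdot\frac{\sqrt2}3L^{3/2}=(1+o(1))\,a^3\,\frac4{3\pi}L^{3/2}\sqrt{\log(1/\epsilon)}.
\]
Since $\E T\le\kappa$, times above $\kappa L$ carry mass $O(1/L)$. The other times outside $I_B$ are covered by $[0,1)$, where $p_r$ is constant, and by $O(\log L)$ dyadic intervals. On each dyadic interval use step functions with $\lceil L^{5/4}\rceil$ equal steps. By Lemma~\ref{lem:bv}, the total error is $O(L^{-1/4}\log L)$. The added dimension is $o(L^{3/2})$. Finally, map the subspace back to $\ell^1$ by the left inverse of Section~\ref{sec:family}.

\emph{Lower bound in (i).} For each parity and each $t\in I_B$ with $W(t)\in h\mathbb Z$, take the law of the corresponding branch from Section~\ref{sec:example}. Choose a vector within $\epsilon$ of each such law in the approximating subspace. Restrict these vectors to $(0,\kappa)$ and push them forward by $W$. For large $\kappa$, they lie within $2\epsilon$ of the corresponding translates of $\phi$ in $L^1\oplus L^1$. By (b), they are linearly independent. Their number is
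\[
(1+o(1))\,a^{-2}\frac4{3\pi}L^{3/2}\sqrt{\log(1/\epsilon)}.
\]
Letting $a\downarrow1$ proves (i).

\emph{Upper bound in (ii).} We use the minimum distance method of~\cite{dl}. Let $E$ be an approximating subspace of dimension $O(L^{3/2})$ with $\epsilon=1/40$. The class $\mathcal B$ of sets $\{f>0\}$, $f\in E$, has VC dimension at most $\dim E$. Put $\|f\|_{\mathcal B}=\sup_{K\in\mathcal B}|\sum_{t\in K}f(t)|$, so that $\|f\|_1\le2\|f\|_{\mathcal B}$ on $E$.

Let $\hat p$ be the empirical law of $m$ samples, and let $\hat f\in E$ minimise $\|\hat f-\hat p\|_{\mathcal B}$. The triangle inequality and the VC inequality give
\[
\E\|\hat f-p\|_1\le5\epsilon+4\,\E\|\hat p-p\|_{\mathcal B}\le\tfrac18+C\sqrt{\dim E/m}.
\]

\emph{Lower bound in (ii).} Choose $2n_0$ centres in $[\kappa^{1/3},\kappa^{2/3}]$ whose $W$-values are $10$ apart, with $n_0$ of order $L^{3/2}$. By~\eqref{eq:chart}, the corresponding branch laws lie within $0.01$ in $\ell^1$ of laws with disjoint supports. Pair the centres, select one from each pair by a fair coin, and join the selected branches at a seed. The return probability is $O(L^{-4})$. Hence any $m\le n_0/2$ samples can be coupled, with probability $1-o(1)$, to samples from the exact mixture of the shifted branch laws.

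Even if the branch of every sample is revealed, at least $n_0/2$ coins remain unobserved. For the mixture of the disjointly supported laws, each such coin contributes at least $1/n_0$ to the expected error. We may assume that the estimate has norm at most $2$, since otherwise the zero vector is better. Its expected error for the true law is therefore at least $1/2-0.01-o(1)>1/4$.

\emph{Graphs with at most $n$ vertices.} The upper bounds apply with $\kappa=n^3$. For the lower bounds take $\kappa=\sqrt n$. All the graphs used above are then simple and unweighted, and have at most $n$ vertices when $n$ is large. \qed

\end{document}
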